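# Counting Sequenceable and Deal-Optimal Allocations under Random Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between swap-optimality and sequenceability lies a scale of efficiency, whose $k$-th level consists of the allocations that no cycle of at most $k$ agents can improve by trading one object each. We ask how fast these levels grow when $n$ agents rank $m$ objects independently and uniformly at random. For fixed $n$, the expected number of sequenceable allocations is asymptotic to $C_n m^{-\kappa_n/2}e^{2h_n\sqrt m}$, where $h_n$ is the largest zero of the $n$-th Hermite polynomial and $\kappa_n$ is explicit. The expected number of swap-optimal allocations, again for fixed $n$, is $e^{(2(n-1)+o(1))\sqrt m}$. Finally, for $2\le k\le n\le m^{1/3}$, the logarithm of the size of level $k$ is, with high probability, $n^{k/(2k-2)}\sqrt m$ up to a factor $O(\ln^5 m)$.

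## 1. Introduction

Indivisible objects can be divided by letting agents pick in turn, or by letting them trade until no profitable deal is left. Beynier, Bouveret, Lemaître, Maudet and Rey (2018), building on Brams and King (2005) and Bouveret and Lemaître (2016), place the outcomes of these procedures on one *scale of efficiency*. Its lowest level contains the allocations with no improving swap. Forbidding longer and longer improving cycles leads to the *sequenceable* allocations, which are the outcomes of picking sequences. These in turn include the Pareto-optimal allocations.

Beynier et al. measure the levels by enumeration on random instances with three agents and eight objects. Their scale suggests a question that seems not to have been considered: *how does the number of allocations that survive trading depend on the number of agents allowed in a deal?* The inclusions alone do not tell whether deals among three agents achieve much more than swaps, or much less than unrestricted cycles.

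Picking sequences under random preferences have mostly been studied through their welfare (Bouveret and Lang, 2011; Kalinowski et al., 2013). With one object or partner per agent, Frieze and Pittel (1995) and Knuth (1996) analyze trading cycles, and Pittel (2017) counts exchange-stable matchings. Two other lines of work are closer to ours. For two agents, our question amounts to counting the increasing subsequences of a random permutation, whose expected number was found by Lifschitz and Pittel (1981). In graph theory, Collares et al. (2020) and Campos et al. (2024) count the orientations of a random graph that avoid a directed cycle of a given length. Our upper bound for cycle deals adapts their use of the encoding method of Kleitman and Winston (1982). Their theorems do not apply directly, since an object can go to any agent, and which agents compete for it depends on the allocation.

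Our results are as follows. For a fixed number $n$ of agents, we find the asymptotics of the expected number of sequenceable allocations (Section 3). Its logarithm grows like $2h_n\sqrt m$, where $h_n$ is a Hermite zero, close to $2\sqrt n$ for large $n$. For swap-optimal allocations, $h_n$ is replaced by $n-1$ (Section 4). We then determine all the exponents in between: for $2\le k\le n\le m^{1/3}$, forbidding cycles of at most $k$ agents typically leaves a set whose log-size is $n^{\frac12+\frac1{2(k-1)}}\sqrt m$, up to a factor $O(\ln^5m)$ (Section 5). When $n$ is a power of $m$ in this range and $k$ is fixed, admitting one more agent to the deals therefore reduces the number $Z$ of surviving allocations to $Z^{o(1)}$ (Section 6).

## 2. Model and Definitions

There are $n\ge2$ agents and $m$ objects. Agent $i$ gives weight $w(i,o)$ to object $o$, and utilities are additive. The weights are independent and uniform on $[0,1]$, so the agents' rankings are strict, independent and uniform. Only these rankings matter, except when we mention Pareto-optimality. An *allocation* $\pi=\langle\pi_1,\dots,\pi_n\rangle$ partitions the objects into shares, possibly empty. A *sub-allocation* is its restriction to some of the objects. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $m\to\infty$.

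**Definition 1.** An allocation is *sequenceable* if it results from some sequence of turns, at each of which one agent takes her best remaining object. It is *$k$-cycle optimal* if there is no cycle of at most $k$ distinct agents who all gain when each hands one object to the next. It is *swap-optimal* if it is $2$-cycle optimal. We write $Z_k$ for the number of $k$-cycle optimal allocations.

The *trading digraph* of an allocation has an arc $o\to o'$ whenever the owner of $o$ prefers $o'$ to $o$. The following observation restates Propositions 1 and 4 of Beynier et al.

**Observation 1.** *An allocation is $k$-cycle optimal iff its trading digraph has no closed walk of length at most $k$. It is sequenceable iff this digraph is acyclic, that is, iff it is $n$-cycle optimal. These properties pass to sub-allocations.*

*Proof.* An improving cycle is a directed cycle whose objects have distinct owners. A shortest closed walk is of this kind: of two objects with the same owner, the worse one points to everything that the better one points to, which would give a shortcut. In a picking sequence, every arc points to an object picked earlier. Conversely, in an acyclic digraph one can repeatedly let a sink be picked by its owner. ∎

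**Example 1.** Consider the weight matrix
$$\begin{pmatrix}\boxed2&3&1\\1&\boxed2&3\\3&1&\boxed2\end{pmatrix},$$
whose rows are the agents. The trading digraph of the boxed allocation is $1\to2\to3\to1$. This allocation is swap-optimal but not sequenceable.

## 3. Sequenceable allocations

With two agents, put $o<o'$ if agent 1 prefers $o'$ and agent 2 prefers $o$. An allocation is sequenceable iff $\pi_1$ is an upper set of this partial order. Upper sets correspond to antichains, and antichains are the common subsequences of the two rankings. Hence $\mathbb E Z_2\sim Cm^{-1/4}e^{2\sqrt m}$ when $n=2$, by Lifschitz and Pittel (1981).

The general answer involves the Hermite polynomials, defined by $H_0=1$, $H_1=x$ and $H_{a+1}=xH_a-aH_{a-1}$. Their zeros are real, simple and interlacing. The largest zero $h_n$ of $H_n$ satisfies $h_n<2\sqrt n$ and $h_n\sim2\sqrt n$ (Szegő, 1975). Put
$$\kappa_n=\frac{\sum_{a=0}^{n-1}(n-1-a)\,H_a(h_n)^2/a!}{\sum_{a=0}^{n-1}H_a(h_n)^2/a!}.$$

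**Proposition 1.** *For each fixed $n\ge2$ there is a constant $C_n>0$ such that the expected number of sequenceable allocations satisfies*
$$\mathbb E Z_n\sim C_n\,m^{-\kappa_n/2}\,e^{2h_n\sqrt m}\qquad(m\to\infty).$$

For three agents, this reads $\mathbb EZ_3\sim C_3\,m^{-5/12}e^{2\sqrt{3m}}$.

We first derive an exact recurrence, by following pointers to top objects as in the top trading cycles algorithm (Shapley and Scarf, 1974). For $0\le j<n$, the *state* $(r,j)$ has $r$ unassigned objects, $j$ further objects $p_1,\dots,p_j$, and distinct agents $i_0,\dots,i_j$. Object $p_l$ belongs to $i_l$, and is the top object of $i_{l-1}$ among all $r+j$ objects. Subject to this, the $n$ rankings are independent and uniform. Let $G(r,j)$ be the expected number of ways to complete this partial allocation to a sequenceable one. Then $\mathbb EZ_n=G(m,0)$.

**Lemma 1.** *We have $G(0,0)=1$. For $r+j\ge1$, with terms out of range read as zero,*
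$$(r+j)\,G(r,j)=r\,G(r-1,j)+r(n-1-j)\,G(r-1,j+1)+G(r,j-1).\tag{1}$$

*Proof.* Reveal the top object $o$ of $i_j$, which is uniform among the $r+j$ objects. An object that is its owner's top object is a sink, so deleting it does not affect sequenceability.

- If $o=p_j$, delete it. We are in state $(r,j-1)$.
- If $o=p_l$ with $l<j$, there is a cycle $p_l\to\dots\to p_j\to p_l$.
- If $o$ is unassigned, sum over its possible owners. If it goes to $i_j$, delete it and reach state $(r-1,j)$. If it goes to $i_l$ with $l<j$, there is a cycle $o\to p_{l+1}\to\dots\to p_j\to o$. Each of the other $n-1-j$ owners leads to state $(r-1,j+1)$.

In each new state the rankings are uniform subject to the stated top objects, since nothing else has been revealed about the remaining objects. ∎

For three agents and eight objects, (1) gives on average about $379$ sequenceable allocations out of $6561$.

*Proof of Proposition 1.* Define matrices acting on vectors indexed by $0,\dots,n-1$ by
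$$(Uv)_j=(n-1-j)v_{j+1},\qquad (Lv)_j=v_{j-1},\qquad (Kv)_j=jv_j,\qquad J=U+L.$$
Let $g(r)$ be the nonnegative, nonzero vector with entries $r^{j/2}G(r,j)$, and let $\varepsilon=r^{-1/2}$. Multiplying (1) by $r^{j/2-1}$ gives
$$(I-\varepsilon L+\varepsilon^2K)\,g(r)=\big(I+\varepsilon U+\tfrac12\varepsilon^2K+O(\varepsilon^3)\big)\,g(r-1).$$
Therefore
$$g(r)=\big(I+\varepsilon J+\varepsilon^2B+O(\varepsilon^3)\big)\,g(r-1),\qquad B=LJ-\tfrac12K.\tag{2}$$

By the Hermite recurrence, every zero $h$ of $H_n$ is an eigenvalue of $J$. A right eigenvector is $v_j=H_{n-1-j}(h)$, and a left eigenvector has entries proportional to $v_j/(n-1-j)!$. These are all the eigenvalues. From now on let $h=h_n$. Its eigenvectors $v$ and $\ell$ are positive by interlacing, and we normalize them by $\ell v=1$.

We have $\ell Kv=\kappa_n$. From $KJ-JK=L-U$ we get $\ell Lv=\ell Uv=h/2$. Hence
$$b:=\ell Bv=\tfrac12h^2-\tfrac12\kappa_n.$$
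Since $h$ is simple and $(b\ell-\ell B)v=0$, some row vector $y$ satisfies $y(J-hI)=b\ell-\ell B$. Then
$$(\ell+\varepsilon y)(I+\varepsilon J+\varepsilon^2B)=(1+h\varepsilon+b\varepsilon^2)(\ell+\varepsilon y)+O(\varepsilon^3).$$

Set $\varphi_r=(\ell+r^{-1/2}y)\,g(r)$. As $\ell>0$ and $g(r)\ge0$, the number $\varphi_r$ is positive and comparable to $\|g(r)\|$ for large $r$. Since $r^{-1/2}-(r-1)^{-1/2}=O(\varepsilon^3)$, we obtain
$$\varphi_r=\big(1+hr^{-1/2}+br^{-1}+O(r^{-3/2})\big)\varphi_{r-1}.$$
Taking logarithms and summing gives $\ell g(m)\sim\varphi_m\sim C\,m^{b-h^2/2}e^{2h\sqrt m}$ with $C>0$.

Finally, let $\ell'$ be a left eigenvector for an eigenvalue $h'<h$. The ratio $\zeta_r=\ell'g(r)/\ell g(r)$ is bounded, and (2) gives
$$\zeta_r=\big(1-(h-h')r^{-1/2}\big)\zeta_{r-1}+O(1/r).$$
Thus $\zeta_r\to0$. It follows that $g(m)/\ell g(m)\to v$, so $G(m,0)\sim v_0\,\ell g(m)$. ∎

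## 4. Swap-optimality

An allocation is swap-optimal iff every two agents could have divided their joint share by a picking sequence. These $\binom n2$ sequences need not come from a common one, and this freedom changes the growth rate.

**Proposition 2.** *For each fixed $n\ge2$, we have $\ \mathbb EZ_2=\exp\big((2(n-1)+o(1))\sqrt m\big)$.*

In this section, implicit constants may depend on $n$.

**Definition 2.** A *pattern* $\gamma$ consists of an ordered list of *slots* for each agent, with $m$ slots in total, and of an interleaving $\gamma_{ij}$ of the lists of $i$ and $j$ for each $i<j$. It defines a tournament on the slots, in which $a$ *beats* $b$ if $a$ comes before $b$ in their common list or interleaving. Let $R(a)$ be one plus the number of slots beaten by $a$.

A *corner* is a pair $(a,b)$ such that, for some $i<j$, $a$ is a slot of $i$, $b$ is a slot of $j$, and $a$ immediately precedes $b$ in $\gamma_{ij}$. Let $c(b)$ be the number of corners with second entry $b$.

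**Lemma 2.** *We have $\mathbb EZ_2=\sum_\gamma P(\gamma)Q(\gamma)$, where*
$$P(\gamma)=\frac{m!}{\prod_bR(b)},\qquad Q(\gamma)=\prod_b\binom{R(b)+c(b)}{c(b)}^{-1}.$$

*Proof.* Take a swap-optimal allocation. For $i<j$, sequence $\pi_i\cup\pi_j$ by letting $j$ pick whenever her best remaining object is her own, and letting $i$ pick otherwise. This produces a unique pattern, with its slots labelled by the objects. We claim that a labelled pattern arises in this way iff

1. the owner of each slot $b$ prefers $b$ to all the slots that it beats, and
2. for each corner $(a,b)$, the owner of $b$ prefers $a$ to $b$.

The first condition says that all choices are sincere. Given this, consider a run of picks by $i$ that ends with $a$ and is followed by a pick $b$ of $j$. Agent $j$ is unable to pick throughout the run iff she is unable to pick at its last step. This happens iff she prefers $a$ to $b$, which proves the claim.

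Fix one of the $m!$ labellings. The conditions at $b$ concern its owner's ranking of $R(b)+c(b)$ objects, and have probability $c(b)!\,(R(b)-1)!/(R(b)+c(b))!$. They are independent of her ranking of the slots beaten by $b$, and that ranking determines the conditions at all her later slots. Different agents are independent too, so the probabilities multiply. ∎

The factor $P$ penalizes patterns that are far from a single sequence. The $s$ smallest values of $R$ sum to at least $1+\dots+s$, with equality for $s=m$ (Landau, 1953). So the values of $R$ are majorized by $(1,\dots,m)$. The number of cyclic triangles in the tournament is
$$\Delta=\binom m3-\sum_a\binom{R(a)-1}2=\frac12\Big(\sum_{r=1}^mr^2-\sum_aR(a)^2\Big).$$
The function $x^{-1/2}$ is convex, and $\ln x+x^2/(2m^2)$ is concave on $(0,m]$. Majorization thus gives
$$\sum_aR(a)^{-1/2}\le2\sqrt m,\qquad P(\gamma)\le e^{-\Delta/m^2}.\tag{3}$$

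*Proof of Proposition 2. Upper bound.* Fix the lengths of the lists, in at most $(m+1)^n$ ways. Say that a function $\psi$ from the slots to $[0,4]$ *covers* $\gamma$ if $\psi(a)\psi(b)\ge1/R(b)$ at every corner $(a,b)$.

Let $S(a)$ be the set of other agents with whom slot $a$ forms a corner. An interleaving is determined by the entries of its corners, so the sets $S(a)$ determine $\gamma$. If $\psi$ covers $\gamma$, then
$$Q(\gamma)\le\prod_b \frac{c(b)!}{R(b)^{c(b)}}\le\prod_a|S(a)|!\,\psi(a)^{|S(a)|}.$$
Summing over all choices of the sets $S(a)$ gives
$$\sum_{\gamma\text{ covered by }\psi}Q(\gamma)\le\exp\Big((n-1)\sum_a\psi(a)+O\Big(\sum_a\psi(a)^2\Big)\Big).\tag{4}$$

Let $s(a)$ be the position of $a$ counted from the end of its list. At a corner we have $R(b)\ge s(a)+s(b)-1\ge\max(s(a),s(b))$. So $s^{-1/2}$ covers every pattern, and $\sum_\gamma Q(\gamma)=e^{O(\sqrt m)}$. By (3), we may discard the patterns with $\Delta\ge m^{2.6}$.

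Cut each list into segments of $\lfloor m^{0.9}\rfloor$ slots, the last one possibly shorter. The function $R$ decreases along each list. Let $\rho(a)\ge R(a)$ be its value at the first slot of the segment of $a$. There are $e^{o(\sqrt m)}$ possible functions $\rho$.

Call a segment *regular* if at least one segment precedes it, at least two follow it, and $\rho$ drops by at most $m^{0.95}$ from the preceding segment to the second following one. Regularity is determined by $\rho$. There are $O(m^{0.05})$ irregular segments, containing $O(m^{0.95})$ slots.

We claim that every corner $(a,b)$ with both entries in regular segments satisfies
$$R(a)\le R(b)+3m^{0.95}.\tag{5}$$
Suppose not. Take any $a'$ in the segment after that of $a$, and any $b'$ in the segment before that of $b$. Then $b'$ beats $a'$, while $R(a')-R(b')>m^{0.95}$. So more than $m^{0.95}$ slots are beaten by $a'$ and beat $b'$. This gives $\Delta=\Omega(m^{2.75})$, which we have excluded.

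Now define
$$\psi(a)=\frac{1+m^{-0.03}}{\sqrt{\rho(a)}}+\frac{\mathbf 1[a\text{ is in an irregular segment}]}{m^{0.49}}+\frac{\mathbf 1[s(a)\le m^{0.99}]}{\sqrt{s(a)}}.$$
For large $m$, this function covers $\gamma$. To see this, consider a corner $(a,b)$.

- If $R(b)\le m^{0.99}$, the third terms of $\psi(a)$ and $\psi(b)$ suffice.
- If $R(b)>m^{0.99}$ and an entry lies in an irregular segment, then $\psi(a)\psi(b)\ge m^{-0.49}m^{-0.5}\ge1/R(b)$.
- Otherwise (5) gives $\rho(a),\rho(b)\le(1+4m^{-0.04})R(b)$, and the first terms suffice.

By (3), $\sum_a\psi(a)\le(2+o(1))\sqrt m$. Also $\sum_a\psi(a)^2=O(\ln m)$, since $\rho\ge s$. We conclude by using $P\le1$ and summing (4) over the list lengths and the functions $\rho$.

*Lower bound.* Put $r_t=n(1^2+\dots+t^2)$, and let $T=\Theta(m^{1/3})$ be maximal with $r_T\le m$. Consider the patterns that begin with $m-r_T$ slots of agent 1, followed by groups $T,T-1,\dots,1$. In group $t$ each agent has $t^2$ slots, and each pair of agents interleaves them arbitrarily.

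Write $u=r_{t-1}+1$, $v=r_t$ and $N=nt^2$. In group $t$, the values of $R$ are at most $v$ and have mean $(u+v)/2$. Their product is thus at most $((u+v)/2)^N$, whereas $u(u+1)\cdots v\ge(uv)^{N/2}$. The ratio of these two bounds is at most $\exp(N^3/(8uv))=O(1)$. Hence $P(\gamma)\ge e^{-O(T)}$.

Next, $Q(\gamma)\ge\prod_{(a,b)}(R(b)+n)^{-1}$, the product being over the corners. The $O(T)$ corners that do not lie within a group cost a factor $e^{-O(T\ln m)}$. Two lists of length $t^2$ have $\binom{t^2}c^2$ interleavings with $c$ corners. With $\theta_t=(r_t+n)^{-1/2}$, the Cauchy–Schwarz inequality gives
$$\sum_c\binom{t^2}c^2\theta_t^{2c}\ge\frac{(1+\theta_t)^{2t^2}}{t^2+1}.$$
Multiplying over all groups and all pairs of agents,
$$\ln\mathbb EZ_2\ge(n-1)\sum_{t\le T}(r_t-r_{t-1})\ln(1+\theta_t)-O(T\ln m)=(2(n-1)-o(1))\sqrt m.\qquad∎$$

## 5. Cycle deals-optimality

The two ends of the hierarchy have growth rates of order $n$ and $\sqrt n$. We now find the exponents in between. In this section $n$ and $k$ may depend on $m$, and all implicit constants are absolute.

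**Proposition 3.** *There are absolute constants $c,C>0$ such that, for $2\le k\le n\le m^{1/3}$, w.h.p.*
$$c\,n^{\frac k{2k-2}}\sqrt m\ \le\ \ln Z_k\ \le\ C\,n^{\frac k{2k-2}}\sqrt m\,\ln^5m .$$

Throughout the proof we write
$$d=n^{1/(k-1)},\qquad\delta=\sqrt{d/(nm)}.$$
Then $n^{k/(2k-2)}\sqrt m=\sqrt{ndm}$ and $n\delta\le m^{-1/6}$. We replace weights by the *clocks* $x_i(o)=-\ln w(i,o)$. These are independent exponential variables of mean $1$, and agents prefer smaller clocks.

### 5.1. The lower bound

Cut $[0,\infty)$ into *periods* of length $\delta/2$. The period of an object is the one containing its smallest clock. For each period, form a multigraph on the agents: an object $o$ of that period contributes an edge $ij$, labelled $o$, whenever $x_i(o)$ and $x_j(o)$ both lie in the period. Call $o$ *free* if it contributes exactly one edge, and this edge lies on no cycle of length at most $k$ with distinct labels. Two parallel edges count as a cycle.

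Give each free object to either end of its edge, and every other object to the agent with the smallest clock for it. Every such allocation is $k$-cycle optimal. Indeed, periods do not increase along the arcs of the trading digraph. So the objects of an improving cycle share a period, and they label a cycle of its multigraph. If the length is at most $k$, none of them is free. But then the smallest clock strictly decreases along each arc of the cycle, which is impossible. It remains to find $\Omega(\sqrt{ndm})$ free objects.

Expose the objects period by period, for the first $\lfloor 2/(n\delta)\rfloor$ periods. Each object outlasts them with probability at least $1/e$, so w.h.p. at least $m/3$ objects always remain. Condition on the past at the start of a period with at least $m/3$ remaining objects. Their residual clocks are again independent exponentials.

A given object has exactly its clocks $i$ and $j$ in the period with probability $(1-o(1))\delta^2/4$. For $l\le k-1$, the expected number of $i$–$j$ paths of length $l$ labelled by distinct other objects is at most
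$$n^{l-1}(m\delta^2/4)^l=4^{-l}d^l/n\le4^{-l}.$$
These bounds sum to less than $1/3$. So the number $F$ of free objects in the period has conditional mean $\Omega(n^2m\delta^2)=\Omega(nd)$.

Moreover, $F$ is at most the number of objects that contribute an edge, a binomial variable of mean $O(nd)$. Hence its conditional second moment is $O((nd)^2)$. By the Paley–Zygmund inequality, $F=\Omega(nd)$ with conditional probability $\Omega(1)$. The number of periods tends to infinity, so w.h.p. a constant fraction of them succeed. This gives $\Omega(d/\delta)=\Omega(\sqrt{ndm})$ free objects. ∎

### 5.2. The upper bound

We may assume $k\le\lceil\ln n\rceil+1$, since $Z_k$ is nonincreasing in $k$ and $d\le e$ at that value. Put $T=\lceil2\ln m\rceil$ and $\lambda=C_0\ln m$, where $C_0$ is a large absolute constant.

We will repeatedly double the set of objects. Once the old objects are allocated, they create many short paths in the trading digraph, and the new objects must not close these paths. We show that, as a result, a short record leaves little choice for the owners of the new objects. Lemmas 3 and 4 provide the paths, and Lemma 5 constructs the record.

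**Definition 3.** A *frame* consists of an agent $i$, a vector $y\in\mathbb R_{\ge0}^n$ and a power of two $b\in[1/m,1]$. We require that $y_i$ be a multiple of $\delta$, that the other $y_j$ be positive multiples of $1/n$, and that $\tau:=\sum_jy_j\le T$.

A *block* of an agent $j\ne i$ is a half-open dyadic interval of length $b$ inside $[y_j-1/n,y_j)$. An object $o$ *links* a block $B$ of $j$ and a block $B'$ of $l\neq j$ if $x_j(o)\in B$, $x_l(o)\in B'$, and $x_h(o)>y_h$ for all other agents $h$.

Given a set $O'$ of $m'\le m$ objects and a frame, put $q=m'b^2e^{-\tau}$. For a set $X$ of blocks, let $\mathrm{lk}(X)$ be the number of objects of $O'$ linking two blocks of $X$. Call $O'$ *good* if the following hold in every frame.

- **(G1)** If $X$ has at most $n$ blocks per agent, then $\mathrm{lk}(X)\ge\frac q4|X|(|X|-n)-\lambda(|X|+n)$.
- **(G2)** If $X_1,X_2,\dots$ are disjoint sets of total size $t$, then $\sum_r\mathrm{lk}(X_r)\le3q\sum_r|X_r|^2+\lambda(t+n)$.

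**Lemma 3.** *A fixed set of objects is good with probability at least $1-1/m$.*

*Proof.* An object links at most one pair of blocks. It links two given blocks of different agents with probability between $b^2e^{-\tau}$ and $e\,b^2e^{-\tau}$. So the left-hand sides of (G1) and (G2) are binomial, with means at least $\frac q2|X|(|X|-n)$ and at most $\frac{eq}2\sum_r|X_r|^2$ respectively.

A binomial variable of mean $\mu$ falls below $\mu/2-u$ with probability at most $e^{-u}$, and exceeds $2\mu+u$ with probability at most $e^{-u}$. There are $m^{O(n)}$ frames, and $m^{O(t)}$ families of total size $t$ in each. A union bound concludes. ∎

Now let $V$ be a set of blocks in which the blocks of each agent are consecutive, and orient each link within $V$ arbitrarily. Let $\sigma(B)$ be the block of $V$ that immediately precedes $B$ for the same agent, if there is one. There is a *step* from $B$ to $\sigma(B')$ whenever a link is oriented from $B$ to $B'$. The *descendants* of $B$ are the blocks reached from it in at least $1$ and at most $k-2$ steps. A *hub* is a block with at least $n/(24d)$ descendants.

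**Lemma 4.** *Suppose that $O'$ is good, $k\ge3$ and $qn\ge9\lambda d$. Suppose also that $|V|\ge8kn$, with at most $n$ blocks per agent. Then every orientation has at least $2n$ hubs.*

*Proof.* Call a nonempty set $Y\subseteq V$ *dense* if $|Y|\le n/(12d)$ and $\mathrm{lk}(Y)\ge qn|Y|/(2d)$. Let $S$ be the union of a maximal family of disjoint dense sets. If $|S|\ge n$, then (G2) gives $qn/(2d)\le qn/(4d)+2\lambda$, contrary to the hypothesis. So $|S|<n$, and no dense set avoids $S$.

Let $V_0=V$ and $V_t^+=\{B\in V\setminus S:\sigma(B)\in V_t\}$. Let $V_{t+1}$ consist of the blocks of $V_t^+$ that send at least $qn$ links into $V_t^+$. We have $|V_t^+|\ge|V_t|-2n$. The set $X=V_t^+\setminus V_{t+1}$ satisfies $\mathrm{lk}(X)\le qn|X|$. If $|X|\ge n$, then (G1) gives $|X|\le5n+8\lambda/q\le6n$. Hence $|V_{t+1}|\ge|V_t|-8n$, and $|V_{k-2}|\ge2n$.

We show that each $B\in V_{k-2}$ is a hub. Put $X_0=\{B\}$. For $0\le r\le k-3$, let $X_r^+$ be the set of blocks of $V^+_{k-3-r}$ that receive a link from $X_r$, and let $X_{r+1}=\sigma(X_r^+)\subseteq V_{k-3-r}$. All these sets are nonempty, and $X_1,\dots,X_{k-2}$ consist of descendants of $B$.

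If $B$ is not a hub, every $X_r$ has size less than $n/(24d)$. The set $X_r\cup X_r^+$ avoids $S$, so it is not dense, yet it spans at least $qn|X_r|$ links. Therefore $|X_r|+|X_{r+1}|>2d|X_r|$, and so $|X_{r+1}|>d|X_r|$. This gives $|X_{k-2}|>d^{k-2}=n/d$, a contradiction. ∎

In the next lemma, $\mathbb P(A)$ is the probability that the clock vector $x(o)$ of a new object lies in $A$, and
$$\omega=96k\sqrt{\lambda nd/m'}.$$

**Lemma 5.** *Let $\pi'$ be an allocation of a good set $O'$ of $m'$ objects. There is a family of $\exp(O(k\sqrt{ndm}\ln^3m))$ tuples $(A_1,\dots,A_n)$ of regions of $\mathbb R^n_{\ge0}$, depending only on $\pi'$ and on the clocks of $O'$, with the following properties.*

1. *For every $k$-cycle optimal extension $\pi$ of $\pi'$ to finitely many further objects, some tuple satisfies $x(o)\in A_i$ for all $i$ and all $o\in\pi_i$.*
2. *Every tuple satisfies $\sum_i\mathbb P(A_i)\le1+O(T\omega)$.*

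*Proof.* As is almost surely the case, we take all clocks to be positive and distinct. From an extension $\pi$ we produce a short record, and from the record, $O'$ and $\pi'$ we compute a tuple. The family consists of the tuples obtained from all possible extensions, whatever the clocks of the further objects.

*Step 1: a coarse description.* A *mark* of agent $i$ is a pair $z=(i,s)$ with $s\in\{0,\delta,2\delta,\dots\}$. For $j\ne i$, put
$$f_j(z)=\max\{x_j(o):o\in\pi_j,\ x_i(o)<s\},\qquad g_j(z)=\min\{x_j(o):o\in\pi_i,\ x_i(o)\ge s\},$$
with $\max\emptyset=0$ and $\min\emptyset=\infty$. Both are nondecreasing in $s$, and swap-optimality gives $f_j(z)\le g_j(z)$.

Let $y_j(z)$ be $g_j(z)$ rounded up to a multiple of $1/n$. Put $y_i(z)=s$ and $\tau(z)=\sum_jy_j(z)$. Call $z$ *active* if $\tau(z)\le T$. The active marks of each agent form an initial segment of her marks.

For any two marks $z=(i,s)$ and $z'=(j,s')$, we have $s'\le y_j(z)$ or $s\le y_i(z')$. This is clear if $i=j$, and otherwise its failure exhibits an improving swap. For an active $z$, at most $T/\delta+n$ marks $z'$ satisfy the first inequality. So there are at most $2(T/\delta+n)\le4T/\delta$ active marks.

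Record the active marks and their vectors $y(z)$. Along the active marks of one agent, the rounded coordinates make at most $nT$ increments of $1/n$ in total. So this takes $O(n^2T\ln m)$ bits. At the first inactive mark $(i,s)$ of each agent, also record $\min(y_j,T+1)$ for all $j\ne i$. These values confine the objects of $\pi_i$ with $x_i\ge s$ to a known orthant $E_i$ of probability at most $e^{1-T}$.

*Step 2: refining at an active mark.* Fix an active mark $z=(i,s)$ and omit it from the notation. For $j\ne i$ we maintain numbers $\alpha_j,\beta_j$ such that
$$f_j\le\alpha_j\le y_j,\qquad y_j-1/n\le\beta_j\le g_j.\tag{6}$$
The *window* of $j$ is $[\beta_j,\alpha_j)$, possibly empty. Let $W=\sum_j(\alpha_j-\beta_j)^+$ be the total length of the windows. Our goal is
$$W\le\omega e^{\tau/2}.\tag{7}$$

Start with $\alpha_j=y_j$ and $\beta_j=y_j-1/n$, so that $W\le1$. If $k\ge3$, replace $\alpha_j$ by $\min(\alpha_j,x_j(o))$ for every $o\in O'$ whose owner $h\ne j$ has $x_h(o)>y_h$. This preserves (6), for the following reason. If $h=i$, then $f_j\le g_j\le x_j(o)$. If $h\ne i$ and $f_j>x_j(o)$, take $o_1\in\pi_i$ attaining $g_h$ and $o_2\in\pi_j$ attaining $f_j$. Then $o_1\to o_2\to o\to o_1$ is a forbidden cycle. After this adjustment, an object of $O'$ that links two blocks inside the windows belongs to one of their two agents.

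Put $D=800kd$. While (7) fails, perform one of the following rounds.

*(a) Some window has length at least $W/D$.* Record its agent $j$, and whether $g_j$ is at least its midpoint. If so, raise $\beta_j$ to the midpoint. Otherwise lower $\alpha_j$ to the midpoint, which is allowed since $f_j\le g_j$.

*(b) All windows are shorter than $W/D$.* Then $D<n$, which forces $k\ge3$. Choose a power of two $b$ with $16kn\le W/b<32kn$. Since (7) fails, we have $b\ge1/m$, and the frame $(i,y,b)$ has $qn\ge9\lambda d$. Let $V$ be the set of blocks contained in the windows. It has at least $W/b-2n\ge8kn$ blocks, and at most $32kn/D\le n$ per agent. Orient each link within $V$ towards the block of its owner. By Lemma 4 there are at least $2n$ hubs.

Write $\overline B$ for the right endpoint of a block $B$. We claim that if a block $B$ of $j$ has a descendant $B'$ of agent $l$, then
$$f_j\ge\overline B\quad\Longrightarrow\quad g_l\ge\overline{B'}.\tag{8}$$
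Let $o_1,\dots,o_r$ be the links used by the $r\le k-2$ steps from $B$ to $B'$. Each step ends in the block just before the one containing the owner's clock for its link. Hence $o_1\to\dots\to o_r$ in the trading digraph, and $x_l(o_r)\ge\overline{B'}$. If (8) fails, take $o_0\in\pi_j$ attaining $f_j$ and $o\in\pi_i$ attaining $g_l$. Then $o\to o_0\to o_1\to\dots\to o_r\to o$ is a closed walk of length at most $k$, contrary to Observation 1.

If some hub $B$, of an agent $j$, satisfies $f_j\ge\overline B$, record it. By (8), we may raise the numbers $\beta_l$ past all its descendants. This removes at least $n/(24d)$ blocks from the windows. If there is no such hub, record this fact, and lower $\alpha_j$ to the right endpoint of the first hub of $j$, for every $j$ that has a hub. This removes at least $n$ blocks. In both cases $W$ drops by at least $nb/(24d)\ge W/D$.

Every round preserves (6), costs $O(\ln m)$ bits, and multiplies $W$ by at most $1-1/(2D)$. As $\omega\ge m^{-1/2}$, we reach (7) after $O(D\ln m)$ rounds. Over all active marks, the length of the record is
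$$O\big(n^2T\ln m+(T/\delta)D\ln^2m\big)=O\big(k\sqrt{ndm}\,\ln^3m\big),$$
where we used $n^2\le\sqrt{nm}$.

*Step 3: the regions.* Replace $\alpha_j(i,s)$ by its minimum over the active marks $(i,s')$ with $s'\ge s$. It becomes nondecreasing in $s$, and (6) and (7) still hold because $f_j$ is nondecreasing. Put $\alpha_j=\infty$ at inactive marks.

For a vector $x$, let $z_i$ be the mark $(i,s)$ with $s\le x_i<s+\delta$, and let $z_i^+=(i,s+\delta)$. Define $A_i$ as the set of vectors $x$ such that

- if $z_i$ is active, then $x_j\ge\beta_j(z_i)$ for all $j\ne i$, and otherwise $x\in E_i$;
- $x_i\le\alpha_i(z_h^+)$ for all $h\ne i$.

Property 1 follows from (6) and the definitions of $f$ and $g$.

For property 2, we use
$$\sum_i\mathbb P(A_i)\le1+\sum_i\mathbb P\Big(A_i\cap\bigcup_{j\ne i}A_j\Big)$$
and split the $i$-th term on the right according to $z=z_i$. The inactive marks contribute at most $e^{1-T}$, and the last active mark at most $\delta$. At any other mark, a vector of $A_i\cap A_j$ has $x_h\ge\beta_h(z)$ for all $h\neq i$, and $x_j\le\alpha_j(z^+)$. So this mark $z=(i,s)$ contributes at most
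$$\delta\,e^{-s-\sum_h\beta_h(z)}\sum_j\big(\alpha_j(z^+)-\beta_j(z)\big)^+\ \le\ \delta\,e^{1-\tau(z)}\,\omega e^{\tau(z)/2}+\delta\sum_j\big(\alpha_j(z^+)-\alpha_j(z)\big).$$
The first terms sum to $O(T\omega)$ over the at most $4T/\delta$ active marks. The second terms telescope to at most $\delta T$ per agent. Since $n\delta\le\omega$ and $ne^{1-T}=O(\omega)$, property 2 follows. ∎

*Proof of the upper bound in Proposition 3.* Let $O_t$ consist of the first $\min(2^t,m)$ objects, and let $Z^{(t)}$ be the number of its $k$-cycle optimal allocations. Each allocation counted by $Z^{(t+1)}$ extends one counted by $Z^{(t)}$.

Condition on the clocks of $O_t$, and suppose that $O_t$ is good. Fix an allocation of $O_t$ and a tuple from Lemma 5. There are at most $m'=|O_t|$ new objects, and their clocks are independent of the tuple. The number of compatible extensions is $\prod_{o\text{ new}}|\{i:x(o)\in A_i\}|$, whose expectation is at most
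$$(1+O(T\omega))^{m'}\le\exp\big(O(k\sqrt{ndm}\,\ln^{3/2}m)\big).$$
Summing over tuples and allocations, and using $k=O(\ln m)$, we get
$$\mathbb E\big[Z^{(t+1)}\mid\text{clocks of }O_t\big]\le Z^{(t)}\exp\big(O(\sqrt{ndm}\,\ln^4m)\big)\quad\text{whenever $O_t$ is good}.$$

Let $\mathcal G$ be the event that all the $O(\ln m)$ sets $O_t$ are good. It holds w.h.p. by Lemma 3. Iterating from $Z^{(0)}=n$ gives $\mathbb E[Z_k\mathbf 1_{\mathcal G}]\le\exp(O(\sqrt{ndm}\ln^5m))$, and Markov's inequality concludes. ∎

## 6. The scale of efficiency

We can now compare the levels, starting with a fixed number of agents.

**Corollary 1.** *Fix $n\ge2$, and let $c$ be the constant of Proposition 3.*

1. *W.h.p. $\ c\sqrt{nm}\le\ln Z_n\le4\sqrt{nm}\ $ and $\ cn\sqrt m\le\ln Z_2\le2n\sqrt m$.*
2. *If $n\ge3$, then $\mathbb EZ_n/\mathbb EZ_2=\exp\big(-(2(n-1-h_n)+o(1))\sqrt m\big)\to0$.*
3. *W.h.p. only a fraction $e^{-\Omega(\sqrt m)}$ of the sequenceable allocations are Pareto-optimal.*

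*Proof.* In (1), the lower bounds come from Proposition 3, and the upper bounds from Propositions 1 and 2 with Markov's inequality.

For (2), the zeros of $H_n$ are symmetric about $0$ and their squares sum to $n(n-1)$. Hence $h_n^2\le n(n-1)/2<(n-1)^2$.

For (3), we use Theorem 1 of Brunsch and Röglin (2015). Consider a subset of $\{0,1\}^N$ with one arbitrary objective and a fixed number $p$ of linear objectives. Each coefficient is either zero or drawn independently from a quasiconcave density on $[-1,1]$ bounded by $\phi$. Then the expected number of Pareto-optimal objective vectors is $O(N^{p^3+p^2+p}\phi^p)$. We condition on the weights of agent $n$, and take $N=nm$, $p=n-1$ and $\phi=1$. Distinct allocations almost surely have distinct utility vectors, so the expected number of Pareto-optimal allocations is polynomial in $m$. Now apply Markov's inequality and (1). ∎

With many agents, Proposition 3 also separates consecutive levels.

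**Corollary 2.** *Fix $k\ge2$, and suppose $(\ln m)^{11k(k-1)}\le n\le m^{1/3}$. Then w.h.p. $Z_{k+1}=Z_k^{\,o(1)}$.*

*Proof.* W.h.p. $\ln Z_{k+1}/\ln Z_k=O\big(n^{-1/(2k(k-1))}\ln^5m\big)=o(1)$. ∎

## 7. Conclusion

On random instances with $n\le m^{1/3}$, each level of the cycle-deal hierarchy has its own exponent. Up to logarithmic factors in $m$, the log-sizes are $n\sqrt m,\ n^{3/4}\sqrt m,\ n^{2/3}\sqrt m,\dots$, and they approach the value $\sqrt{nm}$ of the sequenceable allocations.

Several questions remain. Because of the factor $\ln^5m$, the upper bound of Proposition 3 is informative only when $n$ grows with $m$, and we do not know whether this factor can be removed. Propositions 1 and 2 give exact growth rates for expectations, while the typical rates are determined only up to absolute constants. Finally, one could count the allocations that resist deals with several objects per agent, for which the weights matter and not only the rankings.
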